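# Move the Data or Move the Model: Downlink Lower Bounds for Federated ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A client in cross-device federated learning usually downloads a network far larger than any of its examples. We prove worst-case lower bounds on this download that hold for every interactive client–server protocol. Consider fully connected ReLU networks with $p$ inputs, width at least $p$, $d$ parameters, and neurons of bounded norm. Suppose that one such network classifies 99% of the population with margin $\gamma\ge 2^{-o(p)}$. Suppose also that each of $n\le 2^{o(p)}$ clients either uploads $o(p)$ bits or is $o(p)$-locally differentially private.

With one hidden layer and $\gamma=d^{-\omega(1)}$, exceeding 51% accuracy requires a per-client download budget of $(1-o(1))\,d\log_2(1/\gamma)$ bits. At any depth, it requires $\Omega(d\log(1/\gamma))$ bits once $\gamma$ is below a fixed inverse polynomial in $d$. For a single hidden layer of width $p$, any constant number of bits per weight already fails at a margin of order $1/\log(np)$. The bounds hold even if the server knows the network up to its sign. For that task, sending all the rounded weights matches the first bound, and matches the second up to a constant at constant depth.

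## 1 Introduction

Federated learning (FL) keeps data on the clients by sending them the model. In the cross-device setting a client may participate only once, so it has no earlier copy of the model to update. The download then limits both the size of the model and the set of devices that can participate.

Dorfman et al. (2023) identify this obstacle and propose DoCoFL, which splits the download into an early *anchor* and a late *correction*. Their experiments succeed with a few bits per weight, but their convergence theorem needs exact anchors. They also give a qualitative explanation of the difficulty: uplink errors average out over clients, whereas downlink errors need not.

This leaves open whether the download is necessary. A server with many clients could give each a different random sub-network, sketch, or quantization. It could interact with a client to find the weights that matter for its data. It could then combine millions of weak replies. Can any such method make the download small?

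The question requires some restriction on the uplink, since otherwise a client can upload its example. We allow either of two restrictions: the upload is short, or it is locally differentially private and has any length. Under either one, we show that in the worst case the download budget must be proportional to the number of weights.

**Contributions.** Our results concern ReLU networks of width at least $p$, with bounded neurons and $\log(n/\gamma)$ at most a small multiple of $p$.

- For one hidden layer and an uplink budget $U$ that is a small multiple of $p$, we prove a lower bound with leading constant arbitrarily close to one: about $\log_2(1/\gamma)$ bits per weight at small margins (Theorem 3.2).
- For every depth and polynomially small margins, we prove a lower bound of order $2^{-O(U/p)}d\log(1/\gamma)$. It holds for $U$ up to a small multiple of $p\log(2\cdot\text{width}/p)$ (Theorem 3.3).
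- We show that below these budgets the server cannot detect that *every client's label has been flipped*. This conclusion does not depend on the loss, the optimizer, or the form of the output classifier.

## 2 Background and Related Work

### 2.1 Reducing the Download

Besides weight quantization, proposed methods include federated dropout (Caldas et al., 2018), sketched networks (Rabbani et al., 2021), client-selected slices of the model (Charles et al., 2022), and split learning (Gupta & Raskar, 2018). Our model covers each of them when its uplink meets one of the two restrictions. It does not cover the experiments of Dorfman et al., whose uplink is non-private and has at least one bit per weight.

### 2.2 Optimization vs. Communication Lower Bounds

**Optimization.** Huang et al. (2022), Gruntkowska et al. (2024), and Tyurin (2025) prove lower bounds for optimization with compression. These concern specified classes of algorithms and compressors, applied to abstract smooth functions.

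**Private learning.** Dagan & Feldman (2020) show that non-interactive locally private learning of linear classifiers needs exponentially many clients. There, nothing adaptive is downloaded, and a model has the same length as an example.

**Two-party communication.** Trade-offs between a short query and a large table, including their exponential shape, are classical (Miltersen et al., 1998). The cost of estimating an inner product is also well understood (Chakrabarti & Regev, 2012; Hadar et al., 2019). These results concern evaluating one input reliably.

### 2.3 What Many Clients Change

Reliable evaluation is unnecessary in FL, because a server can amplify an advantage of $n^{-1/2}$. For instance, a network $h$ with one hidden layer is a sum of neurons. Its correlation with the label can therefore be estimated by sending *one neuron* to each client. Our proof drives each client's advantage below $1/n$, at a cost in margin that is only logarithmic in $n$.

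We use several known ideas. Hiding a signal at high frequencies is standard in deconvolution lower bounds (Fan, 1991), and parallels the moment matching of Dagan and Feldman. Lemma A.1 is a continuous relative of min-entropy sampling (Nisan & Zuckerman, 1996). Lemma A.2 adapts arguments of Odlyzko (1988) and Tao & Vu (2006). Storing a table in a ReLU network is familiar from memorization results (Yun et al., 2019).

## 3 The Cost of the Downlink

We first define the setting. We then explain the construction in §3.1 and state the results in §3.2.

**Preliminaries.** We write $\log$ for $\log_2$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

Let $\mathcal N$ be the class of fully connected ReLU networks with inputs in $[-1,1]^p$, $D$ hidden layers of width $k\ge p\ge2$, and one affine output. The incoming weights and bias of each neuron, including the output, form a vector of Euclidean norm at most 2. This is the scale of standard initializations. Let $d$ be the number of weights and biases.

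A *population* $P$ is a distribution of examples $(z,\ell)\in[-1,1]^p\times\{\pm1\}$. Let $P^-$ be $P$ with its labels flipped. A network $h$ *fits $P$ with margin* $\gamma\in(0,1/2]$ if $P(\ell h(z)\ge\gamma)\ge0.99$.

Each of $n$ clients holds an independent example and has a *conversation* with the server, which is a bit string of bounded length. Public randomness and the earlier bits of a conversation determine who speaks next and whether it has ended. A client sees only its example, its conversation, and random coins. The server may interleave conversations and use everything it has seen. Computation and the number of rounds are unrestricted.

Fix the public randomness. Let $g_\tau(z,\ell)$ be the probability that a client produces its bits of the conversation $\tau$ when it is fed the server's bits.

**Assumption 3.1 (budget $(B,U)$).** Every conversation contains at most $B$ bits from the server. In addition, each client satisfies one of the following:

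1. It sends at most $U$ bits.
2. It is $(U\ln2)$-locally differentially private: $g_\tau(z,\ell)\le2^Ug_\tau(z',\ell')$ for all conversations and examples.

We call a budget *blind at margin $\gamma$* if there is a random pair $(h,P)$ with two properties:

- The network $h\in\mathcal N$ always fits $P$ with margin $\gamma$.
- Take any protocol with this budget, and give $(h,P)$ to the server. Drawing the clients' examples from $P^-$ instead of $P$ changes the joint law of $(h,P)$ and the server's view by at most $0.01$ in total variation.

The errors of any classifier on $P$ and $P^-$ sum to one, and $-h$ fits $P^-$. Hence **every training protocol with a blind budget has expected error at least $0.49$ on some population that a network in $\mathcal N$ fits with margin $\gamma$.** This remains true for the easier *orientation task*, in which the server is given $h$ and is promised that $h$ or $-h$ fits the population.

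### 3.1 Overview

The hard network stores a random table in its weights. Part of the input is a *key* that selects entries of the table. The selected entries define a linear function of another part of the input, and the network compares this function with one last feature.

Three properties make the labels invisible:

1. The uplink cannot identify the key. For almost every key, the selected linear function therefore remains uncertain unless almost all of the table has been described.
2. This uncertainty suppresses the high-frequency components of the network's output exponentially.
3. The two labels have the same low-frequency components. A small fraction of exceptional examples cancels the signal that averaging would otherwise recover.

### 3.2 Theoretical Guarantees

**Theorem 3.2 (one hidden layer).** For every $\eta\in(0,1)$ there is a constant $C_\eta$ such that the following holds. Let $D=1$ and $U+\log(n/\gamma)\le p/C_\eta$. The budget $(B,U)$ is blind at margin $\gamma$ whenever
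$$B\le(1-\eta)\,d\log\frac1{\gamma\Lambda},\qquad \Lambda=C_\eta\,(k/p)^3\log\frac{nd}{\gamma}.$$

**Theorem 3.3 (any depth).** There are absolute constants $c,C$ such that the following holds for every $D\ge1$. Let $\gamma\le d^{-C}$, $\log(n/\gamma)\le cp$, and $U\le cp\log(2k/p)$. The budget $(B,U)$ is blind at margin $\gamma$ whenever
$$B\le c\,2^{-CU/p}\,d\log(1/\gamma).$$

The two obvious protocols give the corresponding upper bounds.

**Proposition 3.4.** Let $q=\log(1/\gamma)+CD\log k$. A constant number of clients can solve the orientation task with expected error at most $0.02$ in either of two ways:

- Each downloads $dq$ bits and uploads one $(\ln2)$-private bit.
- Each downloads nothing and uploads $pq$ bits.

We record three consequences.

**Corollary 3.5 (sharp constant).** Let $D=1$, $U\ge1$, $n\ge C$, $U+\log(n/\gamma)=o(p)$, and $\gamma=d^{-\omega(1)}$. The least download budget that solves the orientation task with expected error at most $0.02$ is $(1\pm o(1))\,d\log(1/\gamma)$.

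**Corollary 3.6 (a few bits per weight).** Let $D=1$, $k=p$, $n\ge2$, and $U+\beta+\log n\le cp$. A download of $\beta$ bits per weight is blind at margin $c\,4^{-\beta}/\log(np)$.

This is Theorem 3.2 with $\eta=1/4$. It applies to DoCoFL with a locally private uplink, where $\beta$ counts anchor and correction bits together. It holds for every anchor compressor and every schedule.

**Corollary 3.7 (data or model).** Fix $D$ and $a>0$. Let $k\ge p^2$, $\gamma=d^{-C}$ for a large enough $C$, and $\log(n/\gamma)\le cp$. If a budget with $B\le d^{1-a}$ is not blind, then $U=\Omega(p\log d)$.

This follows from Theorem 3.3. By Proposition 3.4, such a $U$ is a constant fraction of the cost of uploading the example.

*Proof Sketch.* We flip one client's label at a time and expand the resulting change in a Fourier integral. For each conversation and key, we split the law of the selected linear function according to whether its density is large or small. A sampling argument shows that the first part has exponentially small mass. The sharp Hausdorff–Young inequality bounds the second part. Appendix A gives the full proof. $\square$

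## 4 The Lookup Model

Both theorems follow from one statement about random tables.

**The table.** Fix positive integers $r,s,M_1,M_2$. Let $T$ have independent $N(0,1)$ entries, rows $(i,a)\in[r]\times[M_1]$, and columns $(j,b)\in[s]\times[M_2]$. It has $N=rsM_1M_2$ entries.

A *key* $\kappa=(\mathbf a,\mathbf b)\in[M_1]^r\times[M_2]^s$ selects the rows $(i,a_i)$ and the columns $(j,b_j)$. Let $\chi(\mathbf b)\in\mathbb R^{sM_2}$ be the indicator vector of the selected columns, divided by $\sqrt s$. For $x\in[0,1]^r$, define
$$v_T(\kappa)_i=\langle T_{(i,a_i)},\chi(\mathbf b)\rangle,\qquad F_T(\kappa,x)=\langle v_T(\kappa),x\rangle/\sqrt r .$$

**The examples.** Lemma A.3 gives absolute constants $c_0>0$ and $A_0\ge1$, and a real Schwartz function $\psi$, such that
$$\int|\psi|=1,\qquad \operatorname{supp}\hat\psi\subseteq\{1\le|\omega|\le A_0\},\qquad \int_{\{t\,\operatorname{sign}\psi(t)\ge c_0\}}|\psi|\ge0.999. \tag{1}$$
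Here $\hat\psi(\omega)=\int\psi(t)e^{-i\omega t}dt$. For $\delta\in(0,1)$ and a large absolute constant $C_0$, set
$$L=4\ln(C_0n/\delta),\qquad \Omega=\frac{\sqrt L}{A_0\delta},\qquad \mu(t)=\Omega\psi(\Omega t).$$

A *raw example* $(\kappa,x,y,\ell)$ is generated as follows. Draw $\kappa$ and $x$ uniformly, and draw $t$ with density $|\mu|$, all independently. Set $y=F_T(\kappa,x)+t$ and $\ell=\operatorname{sign}\mu(t)$. Averaging over $T$, we have $\mathbb E|y|\le C$. For every $T$,
$$\Pr\big[\ell\,(y-F_T)\ge c_0\delta/\sqrt L\,\big]\ge0.999. \tag{2}$$

**Fresh keys.** Fix $\varphi,\zeta,\sigma,\theta\in(0,1)$, and suppose that each row has been assigned a subspace of $\mathbb R^{sM_2}$. A row is *open* if its subspace has dimension less than $\varphi sM_2$, and *closed* otherwise. A key is *fresh* if both of the following hold:

- It selects at least $\zeta r$ open rows.
- The vector $\chi(\mathbf b)$ is at distance at least $\sigma$ from the subspace of every selected open row.

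The tuple $(\varphi,\zeta,\sigma,\theta)$ is *admissible* if $\varphi^2N\ge r$ and the following holds. Whenever less than a $\varphi$ fraction of the rows are closed, a uniform key is fresh with probability at least $1-\theta/2$.

**Theorem 4.1.** Let $(\varphi,\zeta,\sigma,\theta)$ be admissible. Suppose that $L\le r/2$, $\theta\le2^{-U}e^{-2L}$, and
$$B\le\varphi^2N\left[\log\frac\sigma\delta-\frac{C_0}\zeta\Big(1+\frac{\log(1/\theta)}r\Big)\right]. \tag{3}$$
Consider any protocol with budget $(B,U)$ on $n$ raw examples, in which the server knows $T$. Flipping all labels changes the joint law of $T$ and the server's view by at most $0.001$ in total variation.

## 5 Conclusion

For ReLU networks with a short or locally private uplink, interaction and averaging cannot replace the download in the worst case. With one hidden layer and very small margins, they do not even improve its leading constant.

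Our hard populations are specially constructed and rely on a small fraction of misclassified examples. We have not optimized the constants. The matching upper bounds concern the orientation task, and training from scratch may be harder for other reasons. The model excludes secure aggregation, shuffling, and computational privacy. These settings, and the leading constant for $D\ge2$, remain open.

## A Proofs of Theorems 3.2 and 3.3

Lemma A.4 encodes a raw example as a network input, by a map that does not depend on $T$. With probability at least $1/2$ over $T$, it also gives a network $h_T\in\mathcal N$ that equals $\Gamma\cdot(y-F_T)$ on 99.9% of the examples, for an explicit $\Gamma>0$.

We condition on this event, which at most doubles the distance in Theorem 4.1. By (2), $h_T$ fits the encoded population with margin $c_0\Gamma\delta/\sqrt L$. It therefore suffices to choose parameters that satisfy Theorem 4.1 and
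$$c_0\Gamma\delta/\sqrt L\ge\gamma. \tag{4}$$
In both theorems the hypotheses force $p$ to be large, since $\log(n/\gamma)\ge1$.

**Proof of Theorem 3.2.** Put $\epsilon=\eta/8$ and
$$s=2\lfloor\epsilon p/4\rfloor,\qquad r=p-2s-1,\qquad M_1=1,\qquad M_2=\lfloor(k-2)/s\rfloor .$$
Then $s\le r$, $r\ge(1-2\epsilon)p$, $sM_2\ge(1-\epsilon)k$, and $M_2\ge1/\epsilon$. Since $d=(p+2)k+1$, we have $N\ge(1-4\epsilon)d$. Take
$$(\varphi,\zeta,\sigma,\theta)=\big(1-2\epsilon,\ \epsilon,\ \sqrt\epsilon/5,\ e^{-\epsilon s/40}\big),$$
so that $\varphi^2N\ge\max\{r,(1-\eta)d\}$.

If less than a $\varphi$ fraction of the rows are closed, a key selects at least $2\epsilon r$ open rows in expectation. By Chernoff's bound and Lemma A.2(i), it fails to be fresh with probability at most
$$e^{-\epsilon r/4}+(2r/\epsilon)e^{-\epsilon s/32}\le\theta/2 .$$
Thus the tuple is admissible.

The bracket in (3) is at least $\log(1/\delta)-C'_\eta$ for some $C'_\eta>0$ that depends only on $\eta$. Set $\delta=2^{-C'_\eta}\gamma\Lambda$. The hypothesis on $B\ge 0$ gives both $\delta<1$ and (3).

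For large $C_\eta$ we have $\delta\ge\gamma$, so $L\le C\log(n/\gamma)$. The hypothesis on $U$, $n$, and $\gamma$ then gives $L\le r/2$ and $\theta\le2^{-U}e^{-2L}$. Finally, Lemma A.4(i) gives $\Gamma\ge c\,(s/k)^{5/2}/\sqrt{\log d}$. Since $\sqrt{L\log d}\le C\log(nd/\gamma)$, inequality (4) holds for large $C_\eta$. $\square$

**Proof of Theorem 3.3.** Put $\delta=\sqrt\gamma$, $r=s=2\lfloor2^{-28}p\rfloor$, and $M_2=\lfloor k/(2s)\rfloor$. Let $M_1=1$ if $D=1$, and $M_1=M_2\lfloor D/2\rfloor$ otherwise. In both cases $N$ is at least an absolute constant times $d$. Take
$$\varphi=2^{-12-4(U+3L)/s},\qquad \zeta=\tfrac12,\qquad \sigma=\frac1{5s\sqrt{M_2}},\qquad \theta=\varphi^{s/4}.$$
Then $\theta\le2^{-U}e^{-2L}$. For small $c$, the hypotheses give $L\le r/2$ and $8(U+3L)/s\le\log(2k/p)$. Hence $M_2\ge2^{25}k/p\ge\varphi^{-2}$, and so $\varphi^2N\ge r$.

By Chernoff's bound and Lemma A.2(ii), a key fails to be fresh with probability at most
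$$(2e\varphi)^{s/2}+s(2\varphi)^s\le\theta/2 .$$
Thus the tuple is admissible.

The quantities $1/\sigma$, $1/\varphi$, $1/\Gamma$, and $L$ are bounded by fixed powers of $d$. When $\gamma\le d^{-C}$ with $C$ large, (4) holds and the bracket in (3) is at least $\frac14\log(1/\gamma)$. Since $\varphi^2\ge2^{-36-8U/s}$, the hypothesis on $B$ implies (3). $\square$

### A.1 Proof of Theorem 4.1

Fix the public randomness and flip the labels one client at a time. We show that each step changes the law by $\Delta\le Ce^{-L/2}$ in total variation. Since $e^{-L/2}\le(C_0n)^{-2}$, this proves the theorem for large $C_0$.

**Reduction to one conversation.** Fix a client. Let $W$ consist of $T$, the other clients' examples, and all private coins outside this client. Given $W$, the server's bits in this conversation are determined by the client's earlier bits.

Let $f_\tau(T)$ be the probability, given $T$, that $W$ is consistent with the server's bits in $\tau$. Let $\bar g_\tau$ be the supremum of $g_\tau$ over raw examples. For every $T$ and every raw example,
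$$\sum_\tau f_\tau g_\tau=1,\qquad \sum_\tau f_\tau\bar g_\tau\le2^U,\qquad \sum_\tau\bar g_\tau\le2^{B+U}. \tag{5}$$
The first identity is total probability. We check the other two for each kind of client.

- Suppose the client sends at most $U$ bits. Replacing its bits by fair coins gives $\sum_\tau f_\tau\le2^U$, and there are at most $2^{B+U}$ conversations.
- Suppose the client is private, and let $g^0_\tau$ be the value of $g_\tau$ at a fixed example. Then $\bar g_\tau\le2^Ug_\tau^0$. Replacing the server's bits by fair coins gives $\sum_\tau g_\tau^0\le2^B$.

Put $G_\tau(\kappa,x,y)=\frac12\big(g_\tau(\kappa,x,y,1)-g_\tau(\kappa,x,y,-1)\big)$. Then $|G_\tau|\le\bar g_\tau$ and $\sum_\tau f_\tau|G_\tau|\le1$.

The server's view is a function of $(W,\tau)$, and the client's example is independent of $W$ given $T$. Hence
$$\Delta\le\sum_\tau\mathbb E_T\,f_\tau(T)\left|\mathbb E_{\kappa,x}\int G_\tau(\kappa,x,y)\,\mu(y-F_T)\,dy\right| .$$
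We remove the absolute value by replacing $f_\tau$ with a signed function $\tilde f_\tau$ satisfying $|\tilde f_\tau|=f_\tau$.

**Fourier expansion.** By Markov's inequality, the range $|y|>e^{L/2}$ contributes at most $Ce^{-L/2}$. On the remaining range we apply Fourier inversion to $\mu$. Its transform is bounded by one and supported on $\Omega\le|\omega|\le A_0\Omega$. Therefore
$$\Delta\le Ce^{-L/2}+A_0\Omega\,e^{L/2}\sup_{y,\omega}|S|,\qquad S=\sum_\tau\mathbb E\big[\tilde f_\tau(T)\,G_\tau(\kappa,x,y)\,e^{-i\omega F_T}\big], \tag{6}$$
where $\omega$ ranges over this band. Fix $y$ and $\omega$.

**Smoothing.** Let $\xi\sim N(0,\delta^2I_r)$ be independent of everything else, and put $\tilde v=v_T(\kappa)+\xi$. Integrating out $\xi$ shows that
$$S=\sum_\tau\mathbb E\big[\tilde f_\tau(T)\,\tilde G_\tau(\kappa,x)\,e^{-i\omega\langle\tilde v,x\rangle/\sqrt r}\big],\qquad \tilde G_\tau=G_\tau\,e^{\omega^2\delta^2\|x\|^2/(2r)} .$$
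Since $|\omega|\delta\le\sqrt L$, we have $|\tilde G_\tau|\le e^{L/2}|G_\tau|$.

Let $m_\tau=\mathbb Ef_\tau$, and discard conversations with $m_\tau=0$. For each key, let $\pi_{\tau,\kappa}$ be the density of the measure $\mathbb E_{T,\xi}[f_\tau(T)\mathbf 1\{\tilde v\in\cdot\}]$, whose mass is $m_\tau$. Define
$$A=80A_0\,2^{U/r},\qquad H_{\tau,\kappa}=\{\pi_{\tau,\kappa}>m_\tau(A\delta)^{-r}\}.$$
The set $H_{\tau,\kappa}$ has volume at most $(A\delta)^r$. Write $S=S_1+S_2$, where $S_1$ is the contribution of the event $\tilde v\in H_{\tau,\kappa}$.

**Bounding $S_1$.** Apply Lemma A.1 to the sets $(H_{\tau,\kappa})_\kappa$, separately for each $\tau$. With $\rho$ as in that lemma, (5) gives
$$|S_1|\le e^{L/2}\sum_\tau\bar g_\tau\big(\theta m_\tau+\rho^{\varphi^2N}\big)\le e^{L/2}2^U\big(\theta+2^B\rho^{\varphi^2N}\big).$$
Since $2^U\le1/\theta$,
$$\log\frac1\rho\ge\log\frac\sigma\delta-\frac1\zeta\Big(1+\log(80A_0)+\frac{2\log(1/\theta)}r\Big).$$
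Together with (3) and $\varphi^2N\ge r$, this gives $B+\log(1/\theta)\le\varphi^2N\log(1/\rho)$ for large $C_0$. Hence
$$|S_1|\le2e^{L/2}2^U\theta\le2e^{-3L/2}.$$

**Bounding $S_2$.** We use the Babenko–Beckner inequality (Beckner, 1975). For $1<q\le2$ and $1/q+1/q'=1$, the Fourier transform on $\mathbb R^r$ with kernel $e^{-2\pi i\langle u,x\rangle}$ maps $L^q$ to $L^{q'}$ with norm $(q^{1/q}/q'^{1/q'})^{r/2}$.

Take $1/q'=\alpha=L/r\le1/2$. Since $(1-\alpha)^{-(1-\alpha)}\le e^\alpha$, this norm is at most $(e\alpha)^{L/2}$. Rescaling and Hölder's inequality give, for bounded integrable $\phi_1,\phi_2$,
$$\left|\iint\phi_1(u)\phi_2(x)e^{-i\omega\langle u,x\rangle/\sqrt r}\,du\,dx\right|\le\Big(\frac{2\pi\sqrt{eL}}{|\omega|}\Big)^L\|\phi_1\|_q\|\phi_2\|_q .$$

For fixed $\tau$ and $\kappa$, let $\phi_1$ be the density of $\mathbb E[\tilde f_\tau\mathbf 1\{\tilde v\in\cdot\}]$, restricted to the complement of $H_{\tau,\kappa}$. Let $\phi_2=\tilde G_\tau(\kappa,\cdot)$ on the unit cube. The interpolation bound $\|\phi\|_q\le\|\phi\|_1^{1-\alpha}\|\phi\|_\infty^\alpha$ yields
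$$\|\phi_1\|_q\le m_\tau(A\delta)^{-L},\qquad \|\phi_2\|_q\le e^{L/2}\big(\mathbb E_x|G_\tau|\big)^{1-\alpha}\,\bar g_\tau^{\,\alpha}.$$
By Hölder's inequality and (5),
$$\sum_\tau m_\tau\big(\mathbb E_x|G_\tau|\big)^{1-\alpha}\bar g_\tau^{\,\alpha}\le2^{U\alpha}.$$
Averaging over $\kappa$ and using $|\omega|\delta\ge\sqrt L/A_0$, we obtain
$$|S_2|\le e^{L/2}\Big(\frac{2\pi\sqrt e\,A_0\,2^{U/r}}A\Big)^L\le e^{-3L/2}.$$

**Combining the bounds.** We have $A_0\Omega=\sqrt L/\delta\le e^{L/2}$ and $|S|\le3e^{-3L/2}$. Substituting into (6) gives $\Delta\le Ce^{-L/2}$. $\square$

### A.2 Technical Lemmata

The first lemma shows that very few tables send a noticeable fraction of keys into prescribed small sets.

**Lemma A.1.** Let $(\varphi,\zeta,\sigma,\theta)$ be admissible, $A\ge1$, and $\xi\sim N(0,\delta^2I_r)$. For each key, let $H_\kappa\subseteq\mathbb R^r$ have volume at most $(A\delta)^r$. Then
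$$\Pr_T\Big[\Pr_{\kappa,\xi}\big[v_T(\kappa)+\xi\in H_\kappa\big]>\theta\Big]\le\rho^{\varphi^2N},\qquad \rho=\Big(\frac{2A^r}\theta\Big)^{1/(\zeta r)}\frac\delta\sigma .$$

*Proof.* We may assume $\rho<1$. Call $T$ *exposed* if the inner probability exceeds $\theta$.

Draw $T$, assign the zero subspace to each row, and set a counter to zero. Repeat the following step:

1. Draw a new pair $(\kappa,\xi)$. Abort unless $\kappa$ is fresh and $v_T(\kappa)+\xi\in H_\kappa$.
2. Add the number $o$ of selected open rows to the counter. Extend the subspace of every selected row by $\chi(\mathbf b)$.
3. Stop if the counter is at least $\varphi^2N$.

There are at most $N$ steps. Let $Z=(2/\theta)^J$ if the process stops after $J$ steps, and let $Z=0$ if it aborts.

Each closed row has contributed at least $\varphi sM_2$ to the counter. Before the process stops, less than a $\varphi$ fraction of the rows are therefore closed. If $T$ is exposed, each step avoids aborting with conditional probability at least $\theta-\theta/2$. Backward induction gives $\mathbb E[Z\mid T]\ge1$ for every exposed $T$.

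For an upper bound on $\mathbb EZ$, fix the sequence of keys instead. It determines the subspaces, freshness, and the numbers $o$. Consider a step with a fresh key, and condition on all earlier values of $v_T(\kappa)$ and $\xi$. This reveals only the projection of each row of $T$ onto its subspace.

The coordinates of the new vector $v_T(\kappa)+\xi$ are then independent Gaussians. All have standard deviation at least $\delta$, and $o$ of them have standard deviation at least $\sigma$. The vector therefore lies in $H_\kappa$ with probability at most $A^r(\delta/\sigma)^o$. Since $o\ge\zeta r$, this probability times $2/\theta$ is at most $\rho^o$. Multiplying over the steps gives $\mathbb EZ\le\rho^{\varphi^2N}$. $\square$

The next lemma supplies the distance bounds needed for admissibility.

**Lemma A.2.** Let $M=M_2$, let $\mathbf b$ be uniform, and let $V\subseteq\mathbb R^{sM}$ be a subspace of dimension $m<\varphi sM$.

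(i) If $\varphi=1-2\epsilon$ and $M\ge1/\epsilon$, then $\Pr[\operatorname{dist}(\chi(\mathbf b),V)\le\sqrt\epsilon/5]\le(2/\epsilon)e^{-\epsilon s/32}$.

(ii) For every $\varphi$, $\Pr[\operatorname{dist}(\chi(\mathbf b),V)\le1/(5s\sqrt M)]\le(\varphi+1/M)^s$.

*Proof.* Let $X=\sqrt s\,\chi(\mathbf b)$ and $R=\operatorname{dist}(X,V)$.

(i) The covariance of $X$ is $1/M$ times a projection of rank $s(M-1)$. Hence
$$\mathbb ER^2\ge\big(s(M-1)-m\big)/M\ge\epsilon s .$$
Since $R^2\le s$, it follows that $\Pr[R\ge\sqrt{\epsilon s/2}]\ge\epsilon/2$.

Talagrand's (1995) inequality states that, for a product measure and a nonempty set $E$,
$$\Pr[E]\cdot\Pr[d_T(\mathbf b,E)\ge u]\le e^{-u^2/4}.$$
Here $d_T(\mathbf b,E)^2$ is the minimum of $\sum_j\nu(b'_j\ne b_j)^2$ over distributions $\nu$ of $\mathbf b'\in E$.

Take $E=\{R\le\sqrt{\epsilon s}/5\}$. Distance to $V$ is convex and 1-Lipschitz, and each block of $X$ ranges over a set of diameter $\sqrt2$. Thus $R\le\sqrt{\epsilon s}/5+\sqrt2\,d_T$. Consequently, $R\ge\sqrt{\epsilon s/2}$ implies $d_T^2\ge\epsilon s/8$, which proves (i).

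(ii) Write a basis of $V$ as the columns of a matrix. Choose a set $I$ of $m$ rows whose determinant has the largest absolute value. By Cramer's rule, every $w\in V$ satisfies $\|w\|_\infty\le\|w_I\|_1$.

Suppose that two values $X,X'$ agree on $I$ and both lie within $u=1/(5\sqrt{sM})$ of $V$. Then $X-X'=w+w'$, with $w\in V$, $\|w'\|\le2u$, and $w_I=-w'_I$. Therefore $\|X-X'\|_\infty\le2u(\sqrt m+1)<1$, so $X=X'$.

If $I$ has $m_j$ coordinates in block $j$, the number of possible restrictions to $I$ is at most $\prod_j(m_j+1)\le(m/s+1)^s$. Dividing by $M^s$ proves (ii). $\square$

We now construct the label distribution.

**Lemma A.3.** There is a real Schwartz function $\psi$ satisfying (1).

*Proof.* Let $\nu=\frac12(\mathbf 1_{[1,2]}-\mathbf 1_{[-2,-1]})$. Let $Q$ be a real even Schwartz function whose transform is one on $[-1,1]$ and zero outside $[-2,2]$. Write $Q_\lambda(t)=\lambda Q(\lambda t)$.

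As $\lambda\to\infty$, $\nu*Q_\lambda\to\nu$ in $L^1$, because $\int Q=1$. As $\lambda\to0$, $\nu*Q_\lambda\to0$ in $L^1$, because $\int\nu=0$. For a small enough $\lambda$, the Schwartz function $\psi_1=\nu*(Q_{1/\lambda}-Q_\lambda)$ therefore satisfies $\|\psi_1-\nu\|_1\le10^{-4}$. Its transform is supported on $\lambda\le|\omega|\le2/\lambda$.

Wherever $t\operatorname{sign}\psi_1(t)<1$, we have $\psi_1\nu\le0$, and hence $|\psi_1|\le|\psi_1-\nu|$. This set carries at most $10^{-4}$ of the mass of $|\psi_1|$. Rescaling the argument and normalizing gives (1). $\square$

The last lemma places the lookup model inside a network.

**Lemma A.4.** Let $s$ be even and $M=M_2$. Assume one of the following:

(i) $D=1$, $M_1=1$, $r+2s+1\le p$, and $sM+2\le k$.

(ii) $D\ge2$, $r=s$, $M_1=M\lfloor D/2\rfloor$, $5s+1\le p$, and $sM+10s+4\le k$.

Then there are a map $z(\kappa,x,y)\in[-1,1]^p$ and a number $\Gamma$, both independent of $T$, with the following property. With probability at least $1/2$ over $T$, some $h_T\in\mathcal N$ satisfies $h_T(z)=\Gamma(y-F_T)$ on at least 99.9% of the raw examples. In case (i), $\Gamma\ge c\,(s/k)^{5/2}/\sqrt{\log d}$. In case (ii), $\Gamma\ge d^{-C}$.

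*Proof.* Let $K=C\sqrt{\ln d}$, and choose signs $\varsigma_1,\dots,\varsigma_s$ that sum to zero. The input $z$ lists $x$, the pairs $(b_j/M,\ b_j^2/M^2)$, and the number $z_0$ obtained by clipping $y/K$ to $[-1,1]$. In case (ii) it also lists the pairs $(a_i/M_1,\ a_i^2/M_1^2)$. Unused coordinates are zero. The expressions $(b_j-b)^2$ and $(a_i-a)^2$ are then affine in $z$.

For any numbers $S_{j,b}$ with $|S_{j,b}|\le K$,
$$\sum_{j,b}\varsigma_j\operatorname{ReLU}\Big(\varsigma_jS_{j,b}+K\big(1-2(b_j-b)^2\big)\Big)=\sum_jS_{j,b_j}. \tag{7}$$
Indeed, only the terms with $b=b_j$ can be nonzero, and their offsets $\varsigma_jK$ cancel.

Below we use at most $d$ such sums $S$. Given $(\kappa,x)$, each is Gaussian with variance at most one. The probability that one of them, or $y$, exceeds $K$ in absolute value is at most $2de^{-K^2/2}+\mathbb E|y|/K\le10^{-4}$. By Markov's inequality and a union bound over the $N\le d$ entries, with probability at least $1/2$ over $T$ both of the following hold:

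- Every entry of $T$ has magnitude at most $K$.
- Such an overflow affects at most 0.1% of the examples.

Fix such a $T$ and an example without overflow.

*Case (i).* Put $S_{j,b}=r^{-1/2}\sum_iT_{(i,1),(j,b)}x_i$. Use the neurons of (7), with their incoming weights and biases multiplied by $\lambda=1/(9KM^2)$. Each then has norm at most one. Give them output weights $-\varsigma_j/\sqrt k$. Together they contribute $-\lambda\sqrt{s/k}\,F_T$.

Add the two neurons $\operatorname{ReLU}(\pm z_0)$, with output weights $\pm\lambda K\sqrt{s/k}$. The output neuron has norm at most 2, and the claim holds with $\Gamma=\lambda\sqrt{s/k}$. The stated bound on $\Gamma$ follows from $M\le k/s$.

*Case (ii).* Every layer carries the positive and negative parts of the $5s+1$ used coordinates, with neurons of norm at most $\sqrt2$. Partition $[M_1]$ into groups $I_1,\dots,I_{\lfloor D/2\rfloor}$ of size $M$, and let $\lambda=d^{-C}$.

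For each $i$ and each $a\in I_u$, layer $2u-1$ computes
$$\lambda\operatorname{ReLU}\big(x_i-(a_i-a)^2\big)=\lambda x_i\mathbf 1\{a_i=a\}.$$
Layer $2u$ computes $\lambda^2$ times the neurons of (7), with
$$S^{(u)}_{j,b}=r^{-1/2}\sum_{i:\,a_i\in I_u}T_{(i,a_i),(j,b)}\,x_i .$$

Two more neurons per layer carry the positive and negative parts of a running sum. The neurons of (7) enter this sum with weights $\lambda\varsigma_j$. Those in the last hidden layer feed the output directly. By (7), the total is
$$\lambda^3\sum_{u,j}S^{(u)}_{j,b_j}=\lambda^3\sqrt s\,F_T .$$
The output subtracts this total from $\lambda^3\sqrt sKz_0$, so $\Gamma=\lambda^3\sqrt s$.

Each layer uses at most $sM+10s+4$ neurons. Apart from at most two carrying weights $\pm1$ per neuron, every parameter is bounded by $\lambda$ times a fixed power of $d$. All norms are therefore at most 2 when $C$ is large. $\square$

## B Proof of Proposition 3.4

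The parameters of each neuron have $\ell_1$ norm at most $R=2\sqrt{k+1}$, so the activations of layer $u$ are bounded by $R^u$. Round the parameters, the input, or both toward zero to multiples of $\epsilon$. The largest error $E_u$ in layer $u$ satisfies
$$E_0\le\epsilon,\qquad E_u\le RE_{u-1}+(k+1)\epsilon R^{u-1}.$$
The output error is therefore less than $\gamma$ for $\epsilon=\gamma k^{-CD}$. At this precision each number takes $\log(1/\gamma)+O(D\log k)$ bits, and the sign of $h(z)$ is preserved whenever $|h(z)|\ge\gamma$.

In the first protocol, the client downloads the rounded network. It reports whether the network's sign agrees with its label, answering truthfully with probability $2/3$. In the second protocol, the client uploads its rounded input and its label, and the server computes the agreement bit.

The agreement probability is at least $0.99$ if $h$ fits the population, and at most $0.01$ if $-h$ does. A majority over a constant number of clients therefore finds the correct sign with probability at least $0.99$. The resulting expected error is at most $0.02$. $\square$
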